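# A Short Proof of the Guarantees for Sampling-Based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe exploration algorithm must respect its constraint while it learns, and must eventually return a good policy. Vignola et al. (2026) prove both properties for *Sampling-Based Safe Reinforcement Learning* (SBSRL). We give a shorter, self-contained proof with the same algorithm, assumptions, confidence level and rate. Termination follows because the reciprocal of a Gram determinant contracts in expectation in every episode. Near-optimality follows because, at termination, the expected uncertainty cannot equal its threshold anywhere along a path of sufficiently safe policies. The proof needs no value functions, Azuma–Hoeffding inequality, bound on sums of variances, or Hölder estimates. As a separate consequence, we reduce the exponent of the information gain in the sample complexity from three to two, which is optimal for this algorithm.

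## 1 Introduction

An agent that learns on a physical system has to choose informative policies before it knows which policies are safe. Model-based methods handle this with a statistical model of the dynamics, whose uncertainty determines both what the agent may try and what is worth trying.

SBSRL (Vignola et al., 2026) expresses both requirements as constraints. A policy must have low cost under finitely many sampled dynamics, and it must collect a prescribed amount of uncertainty under the mean dynamics. The algorithm stops when no policy does both. Its main theorem bounds the stopping time and shows that the returned policy is nearly optimal among the safely reachable ones.

The original proof has two long parts. **(i)** For termination, it passes from expected to realized uncertainties by martingale concentration, and then to the information gain through an imported bound on sums of variances. **(ii)** For optimality, it derives a Hölder modulus for the uncertainty as a function of the policy, and compares two nearby policies on opposite sides of the boundary of the certified safe set. We show that neither estimate is needed.

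**Our contribution.**

- We prove termination by following one number, $1/\det(I+\sigma_w^{-2}K_n)$, where $K_n$ is the Gram matrix of the data. It decays geometrically in expectation while the algorithm runs, and the definition of the information gain bounds it from below.
- We prove optimality with the intermediate value theorem. For a policy with enough safety margin, uncertainty *at most* the threshold implies certified safety, which at termination implies uncertainty *strictly below* the threshold. A path of such policies therefore cannot cross the threshold.
- We also prove the confidence, sampling and simulation bounds, so that no lemma of the original paper is assumed.
- In a supplement that the main proof does not use, we improve the sample complexity from $\gamma^3/\varepsilon^2$ to $\gamma^2/\varepsilon^2$, where $\gamma$ is the information gain.

## 2 Related Work

**Safe exploration in CMDPs.** As et al. (2025) obtain safety and finite sample complexity with Gaussian process (GP) dynamics, and Wendl et al. (2026) obtain sublinear cumulative regret. In model predictive control, Prajapat et al. (2025a) certify safety from finitely many GP samples. Prajapat et al. (2025b) use an exploration constraint and compete with a path-connected set of policies. The closest work is Vignola et al. (2026), to whom the algorithm and Theorems 1 and 2 are due. We know of no other proof of these theorems. Appendix A lists the steps we keep from theirs.

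**Confidence bounds and information gain.** The confidence bound goes back to Abbasi-Yadkori et al. (2011) and Chowdhury and Gopalan (2017). We prove it by the known method of mixture likelihood ratios (Neiswanger and Ramdas, 2021; Flynn and Reeb, 2024; Kirschner et al., 2025). The Gram determinant is the usual potential behind bounds on sums of variances (Srinivas et al., 2010; Kakade et al., 2020). We apply the standard exponential supermartingale argument to its logarithm, and never form those sums. The supplement also uses the log-loss inequality of Kakade et al. (2005), which we rederive.

**Simulation lemmas.** Comparing returns under two models is classical (Kearns and Singh, 2002). Kakade et al. (2020) and Sukhija et al. (2023) treat Gaussian noise through value functions. We instead compare distributions directly, in the spirit of Foster et al. (2021) and Lobel and Parr (2024).

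## 3 Problem Setting

### 3.1 Constrained Markov Decision Processes

States lie in $\mathcal X=\mathbb R^{d_x}$ and actions in $\mathcal A\subseteq\mathbb R^{d_a}$. Write $\mathcal Z=\mathcal X\times\mathcal A$. A policy $\pi\in\Pi$ and dynamics $f:\mathcal Z\to\mathbb R^{d_x}$ generate an episode by
$$x_0\sim\rho_0,\qquad z_t=(x_t,\pi(x_t)),\qquad x_{t+1}=f(z_t)+w_t\qquad(0\le t<T).$$
Policies may depend on $t$, which we suppress. For a nonnegative function $g$ on $\mathcal Z$, put
$$J_g(\pi,f)=\mathbb E\sum_{t<T}g(z_t).$$
The reward $r$ takes values in $[0,R_{\max}]$ and the cost $c$ in $[0,C_{\max}]$. Let $G_{\max}=\max\{R_{\max},C_{\max}\}$.

### 3.2 Objective

The true dynamics $f^\star$ are unknown. The learner seeks a large value of $J_r(\pi,f^\star)$, and every policy it plays must satisfy $J_c(\pi,f^\star)\le d$.

### 3.3 Assumptions

The assumptions are those of Vignola et al. (2026).

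**Assumption 1 (Noise).** The $w_t$ are independent with law $\mathcal N(0,\sigma_w^2I)$.

**Assumption 2 (Prior).** For a known mean $\mu$, kernel $k$ and bound $B$, each $f_j^\star-\mu_j$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_k$. Moreover, $\sigma_{\max}:=\sup_zk(z,z)$ is finite.

By the reproducing property, $f^\star$ lies in
$$\mathcal F_0^B=\{f:\ |f_j(z)-\mu_j(z)|\le B\sqrt{k(z,z)}\text{ for all }j,z\}.$$

**Assumption 3 (Safe start).** For some $\Delta>0$, the following set is nonempty:
$$\Pi_{\rm prior}=\{\pi\in\Pi:\ J_c(\pi,f)\le d-\Delta\text{ for all }f\in\mathcal F_0^B\}.$$

**Assumption 4 (Regularity).** The functions $\mu$ and $k$ are Lipschitz. We only use that they are continuous.

Let $\gamma_N$ be the supremum of $\frac12\log\det(I+\sigma_w^{-2}K)$ over the Gram matrices $K$ of lists of at most $N$ points of $\mathcal Z$.

**Assumption 5 (Information gain).** $\gamma_N^3=o(N)$.

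We take $\sigma_{\max}>0$, since otherwise the dynamics are known and the algorithm stops at once. With $\kappa=\sigma_{\max}/\sigma_w^2$, we then have $\gamma_1=\frac12\log(1+\kappa)>0$.

## 4 Background

**Gaussian process models.** Let $K_n$ be the Gram matrix of the $nT$ inputs observed before episode $n$, and let $k_n(z)$ list their kernel values against $z$. Let $y_{n,j}$ list the corresponding residuals $x_{t+1,j}-\mu_j(z_t)$. The posterior mean and variance are
$$\mu_{n,j}(z)=\mu_j(z)+k_n(z)^\top(K_n+\sigma_w^2I)^{-1}y_{n,j},$$
$$\sigma_n^2(z)=k(z,z)-k_n(z)^\top(K_n+\sigma_w^2I)^{-1}k_n(z).$$
All coordinates have the same variance, so the vector of standard deviations has norm $s_n=\sqrt{d_x}\,\sigma_n$. Define
$$\beta_n=B+\sqrt{2\big(\gamma_{nT}+1+\log(d_x/\delta)\big)},$$
$$\mathcal F_n=\{f:\ |f_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_n(z)\text{ for all }j,z\}.$$

**Lemma 1 (Calibration).** *Under Assumptions 1 and 2, the event $\mathcal E=\{f^\star\in\mathcal F_n\text{ for all }n\}$ has probability at least $1-\delta$.*

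**Sampling from the prior.** For $g\sim GP(0,k)$, write $\Pr(\|g\|_\infty<\zeta)=e^{-\phi(\zeta)}$. Let $\tilde f^1,\dots,\tilde f^M$ be independent draws from $GP(\mu,k)$ with independent coordinates, where
$$M\ge\frac{\log\delta}{\log\big(1-e^{-d_x(B^2/2+\phi(\zeta))}\big)}.\tag{1}$$

**Lemma 2 (A close sample; Prajapat et al., 2025a).** *Under Assumption 2, with probability at least $1-\delta$, some $m$ satisfies $\|\tilde f^m_j-f^\star_j\|_\infty\le\zeta$ for all $j$.*

Both lemmas are proved in Appendix B.

## 5 Algorithm

SBSRL takes as input a confidence parameter $\delta\in(0,1/2)$, thresholds $d_\sigma^n>0$, and a radius $\zeta>0$ such that
$$\Delta_\zeta:=\zeta\sqrt{d_x}\,T^2C_{\max}/\sigma_w<\Delta.$$

**Sampled safety constraints.** The algorithm draws $M$ samples as in (1). It clips each $\tilde f^m$, pointwise and coordinatewise, to the band $\mathcal F_0^B$ to obtain $f_0^m$. For $n\ge1$, it clips $f_{n-1}^m$ to $\mathcal F_n$ to obtain $f_n^m$. The certified policies are
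$$\Pi^n_{\rm safe}=\{\pi\in\Pi:\ J_c(\pi,f_n^m)\le d-\Delta_\zeta\text{ for all }m\}.$$

**Exploration and stopping.** In episode $n=0,1,\dots$, the algorithm plays
$$\pi_n\in\arg\max\big\{J_r(\pi,\mu_n):\ \pi\in\Pi^n_{\rm safe},\ J_{s_n}(\pi,\mu_n)\ge d_\sigma^n\big\}.\tag{2}$$
Let $n^\star$ be the first $n$ for which (2) is infeasible. The algorithm then returns a maximizer $\hat\pi$ of $J_r(\cdot,\mu_{n^\star})$ over $\Pi^{n^\star}_{\rm safe}$.

As in the original paper, the algorithm is taken to be well defined: $M$ is finite, maxima over nonempty feasible sets are attained, and all functions and choices are measurable.

## 6 Results

The first two theorems are the guarantees of Vignola et al. (2026). The proofs are in the appendices.

**Theorem 1 (Safety).** *Let Assumptions 1–3 hold, and run SBSRL with any positive thresholds. With probability at least $1-2\delta$, we have $J_c(\pi,f^\star)\le d$ for every $n$ and every $\pi\in\Pi^n_{\rm safe}$. This includes all played policies and $\hat\pi$.*

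To state optimality, let $\Pi^\star_\xi=\{\pi\in\Pi:J_c(\pi,f^\star)\le d-\xi\}$.

**Definition 1.** The set $\Pi_\xi^{\star,c}$ consists of the policies that can be joined to a member of $\Pi_{\rm prior}$ by a path in $\Pi^\star_\xi$ that is continuous for $\|\pi-\pi'\|_\infty=\sup_x\|\pi(x)-\pi'(x)\|$.

**Theorem 2 (Optimality).** *Let Assumptions 1–5 hold, and fix $\varepsilon>0$ and $\xi\ge\varepsilon+\Delta_\zeta$. Run SBSRL with*
$$d_\sigma^n=\frac{\varepsilon\sigma_w}{2G_{\max}T\beta_n}.$$
*There is a constant $C$, depending only on $d_x,\sigma_{\max},G_{\max},T,\delta,B,\sigma_w$, with the following property. Let $\bar n$ be the least positive integer with $\bar n\ge C\gamma_{\bar nT}^3/\varepsilon^2$. With probability at least $1-2\delta$:*

1. *The algorithm stops at some $n^\star\le\bar n$. That is, $J_{s_{n^\star}}(\pi,\mu_{n^\star})<d_\sigma^{n^\star}$ for all $\pi\in\Pi_{\rm safe}^{n^\star}$.*
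2. *For all $\pi\in\Pi_\xi^{\star,c}$, we have $J_r(\pi,f^\star)-J_r(\hat\pi,f^\star)\le\varepsilon$.*

Appendix D gives $C$ explicitly, with polynomial growth in $T$, $d_x$ and $\log(1/\delta)$. The original statement does not list $B$ and $\sigma_w$ among the arguments of $C$. Both enter the constant in the original proof, and Appendix A shows that they must.

The last result is a supplement, and is not used to prove the first two.

**Theorem 3 (Sharper rate).** *Theorem 2 remains true, with a different $C$, when $\gamma^3$ is replaced by $\gamma^2$ both in Assumption 5 and in the definition of $\bar n$.*

## 7 Conclusion

Given the standard confidence and simulation bounds, the main theorem for SBSRL reduces to two facts. An informative episode shrinks an inverse determinant in expectation, and a continuous function cannot cross a value that it never takes. Neither fact depends on which feasible policy is played in (2), so the guarantees hold for any exploration objective. The argument relies on Gaussian transition densities, and we have not considered other noise models.

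## A Discussion

### A.1 Relation to the Original Proof

We keep three short steps of Vignola et al. (2026): deducing safety from a close sample, applying the simulation bound to $s_n$ itself, and comparing costs and rewards through the mean model. The rest changes as follows.

| Step | Original proof | This proof |
|---|---|---|
| Simulation bound | Value-function decomposition (Sukhija et al., 2023) and a Gaussian comparison lemma (Kakade et al., 2020) | A product inequality for densities |
| Termination | Azuma–Hoeffding, Cauchy–Schwarz across episodes, and a variance-sum lemma (Curi et al., 2020) | Contraction of an inverse determinant |
| Reachability | Policy-difference identity, Hölder bound for $s_n$, Lipschitz bound for $\mu_n$, and a tuned boundary perturbation | Continuity and the intermediate value theorem |

### A.2 The Constant and the Exponent

Take $T=d_x=\sigma_w=G_{\max}=d=\Delta=1$ and $f^\star=\mu=r=c=0$. Let $\mathcal A=\{1,\dots,q\}$, let $\Pi$ consist of the constant policies, and let $k((x,a),(x',a'))=\kappa\mathbf 1\{a=a'\}$. Every policy is certified safe. An action played $i$ times has variance $(i+1/\kappa)^{-1}$, so the stopping rule forces
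$$n^\star>q\big(4\beta_{n^\star}^2/\varepsilon^2-1/\kappa\big).$$
Also, $\gamma_N\le\frac q2\log(1+\kappa N)$. This has three consequences.

- Letting $B\to\infty$ shows that $C$ must depend on $B$.
- Let $q=B=1$ and $\kappa=\varepsilon\to0$. Then $n^\star\to\infty$, while any fixed $C$ eventually gives $\bar n=1$. So $C$ must depend on $\kappa=\sigma_{\max}/\sigma_w^2$. After rescaling the states to fix $\sigma_{\max}$, this is a dependence on $\sigma_w$.
- Let $B=\kappa=\varepsilon=1$. Every action is played before termination, so $\beta_{n^\star}^2\ge2\gamma_{n^\star}\ge q\log2$ and $n^\star>q^2$. For fixed $C$ and $0<\theta<2$, we have $q^2\ge C\gamma_{q^2}^\theta$ for large $q$. Hence the exponent in Theorem 3 cannot be lowered.

## B Technical Lemmas

**Conventions.** Measuring states in units of $\sigma_w$ divides $k$ by $\sigma_w^2$, and divides $s_n$, $\zeta$ and $d_\sigma^n$ by $\sigma_w$. It leaves $B,\gamma_N,\beta_n,M,\Delta_\zeta$ and all reward and cost returns unchanged. We therefore set $\sigma_w=1$, so that $s_n\le\sqrt{d_x\kappa}$.

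After termination we let a fixed policy keep running, so that data exist for every $n$. Put $D_n=\det(I+K_n)$. Then
$$D_0=1,\qquad D_n\le e^{2\gamma_{nT}}.$$
The original paper also writes $\beta_0$ for $B$. All proofs below hold with either value of $\beta_0$.

We use three classical facts.

- *Ville's inequality.* A nonnegative martingale with $L_0=1$ satisfies $\Pr(\sup_iL_i\ge u)\le1/u$ for $u>0$.
- *Cameron–Martin formula.* Let $g\sim GP(0,k)$ and $h\in\mathcal H_k$. The law of $g-h$ has density $e^{-V-\|h\|_k^2/2}$ with respect to that of $g$, where $V$ is a function of $g$ such that $(g,V)$ is centered and jointly Gaussian.
- *Scheffé's lemma.* Probability densities that converge pointwise to a probability density converge in $L^1$.

**Proof of Lemma 1.** Fix $j$ and let $h=f_j^\star-\mu_j$. Number all transitions consecutively, with inputs $z_i$ and $j$-th residuals $y_i=h(z_i)+w_i$. Let $K$, $y$, $w$ be the Gram matrix, residuals and noises of the first $i$ transitions. Consider the ratio of Gaussian densities
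$$L_i=\frac{\mathcal N(y;0,I+K)}{\mathcal N(w;0,I)}=\det(I+K)^{-1/2}\exp\Big(\tfrac12\|w\|^2-\tfrac12y^\top(I+K)^{-1}y\Big).$$
Given the past and $z_i$, the factor $L_i/L_{i-1}$ is the GP predictive density of $y_i$ divided by its true density, so it has conditional mean one. By Ville's inequality, with probability at least $1-\delta/d_x$ we have $L_i\le d_x/\delta$ for all $i$.

Now take the first $nT$ transitions. In $\mathcal H_k\oplus\mathbb R^{nT}$, set
$$v=(h,w),\qquad u=(k(z,\cdot),0),\qquad\psi_i=(k(z_i,\cdot),e_i).$$
The $\psi_i$ have Gram matrix $I+K_n$, and $\langle v,\psi_i\rangle=y_i$ and $\langle u,\psi_i\rangle=k(z_i,z)$. The components of $u$ and $v$ orthogonal to all the $\psi_i$ therefore satisfy
$$\langle u^\perp,v^\perp\rangle=f^\star_j(z)-\mu_{n,j}(z),\qquad\|u^\perp\|=\sigma_n(z),$$
$$\|v^\perp\|^2=\|h\|_k^2+\|w\|^2-y^\top(I+K_n)^{-1}y=\|h\|_k^2+\log D_n+2\log L_{nT}.\tag{3}$$
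On the event above, (3) is at most $B^2+2\gamma_{nT}+2\log(d_x/\delta)\le\beta_n^2$. For $n=0$ it is at most $B^2$. Apply Cauchy–Schwarz and a union bound over $j$. ∎

**Proof of Lemma 2.** This is the standard shifted-ball argument (van der Vaart and van Zanten, 2008, Lemma 5.2). Apply the Cameron–Martin formula with $h=f_j^\star-\mu_j$. Since $(g,V)$ and $(-g,-V)$ have the same law,
$$\Pr(\|g-h\|_\infty<\zeta)=e^{-\|h\|_k^2/2}\,\mathbb E\big[\mathbf 1\{\|g\|_\infty<\zeta\}\cosh V\big]\ge e^{-B^2/2-\phi(\zeta)}.$$
By independence, all $M$ samples fail with probability at most $(1-e^{-d_x(B^2/2+\phi(\zeta))})^M\le\delta$. ∎

**Lemma 3 (Returns).** *Let $0\le g\le G$.*

*(a) For every policy $\pi$ and all dynamics $f,f'$,*
$$|J_g(\pi,f)-J_g(\pi,f')|\le TG\,J_{\|f-f'\|}(\pi,f).$$

*(b) If $f$ and $g$ are continuous, then $\pi\mapsto J_g(\pi,f)$ is continuous for $\|\cdot\|_\infty$.*

**Proof.** With respect to the product of $\rho_0$ and Lebesgue measure, a trajectory has density $\prod_{t<T}\mathcal N(x_{t+1};f(z_t),I)$. The return is the integral of $\sum_tg(z_t)\in[0,TG]$ against this density.

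(a) Let $\ell_t$ be the $t$-th factor for $f'$ divided by that for $f$. The total variation distance between the two trajectory laws is
$$\mathbb E_f\Big(1-\prod_t\ell_t\Big)_+\le\sum_t\mathbb E_f(1-\ell_t)_+,$$
because $\prod_t\min(\ell_t,1)\ge1-\sum_t(1-\ell_t)_+$. Given $z_t$, the mean of $(1-\ell_t)_+$ is the total variation distance between two unit-covariance Gaussians whose means are $\nu=\|f(z_t)-f'(z_t)\|$ apart. This distance equals $\Pr(|\mathcal N(0,1)|\le\nu/2)$, which is at most $\nu$.

(b) If $\pi^i\to\pi$, then the densities and the bounded integrands converge pointwise. Scheffé's lemma and dominated convergence give convergence of the integrals. ∎

If $f\in\mathcal F_n$, then $\|f-\mu_n\|\le\beta_ns_n$ pointwise. Applying (a) in both orders gives
$$|J_g(\pi,f)-J_g(\pi,\mu_n)|\le TG\beta_n\min\{J_{s_n}(\pi,f),\,J_{s_n}(\pi,\mu_n)\}.\tag{4}$$

## C Proof of Safety

On $\mathcal E$, every clipping interval contains the corresponding value of $f^\star$. Each clipped value therefore lies between the previous value and the true one. So clipping never increases the distance to $f^\star$, and never leaves $\mathcal F_0^B$. Since $\Delta_\zeta<\Delta$, on $\mathcal E$ we have
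$$f_n^m\in\mathcal F_n\cap\mathcal F_0^B\quad\text{and}\quad\Pi_{\rm prior}\subseteq\Pi^n_{\rm safe}\qquad\text{for all }n,m.\tag{5}$$

With probability at least $1-2\delta$, both $\mathcal E$ and the event of Lemma 2 hold. Some $m$ then satisfies $\|f_n^m(z)-f^\star(z)\|\le\zeta\sqrt{d_x}$ for all $n$ and $z$. By Lemma 3(a), every $\pi\in\Pi^n_{\rm safe}$ satisfies
$$J_c(\pi,f^\star)\le J_c(\pi,f_n^m)+\Delta_\zeta\le d.$$
This proves Theorem 1. ∎

## D Proof of Sample Complexity

We show that $\Pr(\mathcal E\cap\{n^\star\ge\bar n\})\le\delta$. With Lemma 1, this gives probability at least $1-2\delta$ that $\mathcal E$ holds and $n^\star<\bar n$, which proves the first claim of Theorem 2.

**One episode.** Let $Y_n=\sum_{t<T}s_n(z_t)\le T\sqrt{d_x\kappa}$ be the uncertainty collected in episode $n$. Let $\Sigma$ be the $T\times T$ covariance matrix at that episode's inputs, under the posterior at its start. Taking a Schur complement, and using $\Sigma\succeq0$, gives
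$$\frac{D_{n+1}}{D_n}=\det(I+\Sigma)\ge1+\operatorname{tr}\Sigma\ge1+\frac{Y_n^2}{Td_x}.$$
Put $\Lambda=Td_x(1+T\kappa)$. Since $Td_x+Y_n^2\le\Lambda$,
$$\frac{D_n}{D_{n+1}}\le1-\frac{Y_n^2}{\Lambda}.\tag{6}$$

**Contraction.** Write $\mathbb E_n$ for expectation given the samples and the episodes before $n$. Let $A_n$ be the event that, for every $i<n$, the algorithm plays episode $i$ and $f^\star\in\mathcal F_i$. Then $A_{n+1}\subseteq A_n$, and $A_{n+1}$ is determined before episode $n$ is rolled out.

Fix $N\ge1$ and $n<N$. On $A_{n+1}$, the exploration constraint and (4) with $g=s_n$ give
$$d_\sigma^N\le d_\sigma^n\le J_{s_n}(\pi_n,\mu_n)\le\big(1+T\sqrt{d_x\kappa}\big)\beta_N\,\mathbb E_nY_n.$$
Here we used $\mathbb E_nY_n=J_{s_n}(\pi_n,f^\star)$ and $\beta_N\ge\max\{1,\beta_n\}$. By (6) and Jensen's inequality, $\mathbb E_n[D_n/D_{n+1}]\le e^{-p}$ on $A_{n+1}$, where
$$p=\frac{\varepsilon^2}{C_0\beta_N^4},\qquad C_0=4G_{\max}^2T^2\Lambda\big(1+T\sqrt{d_x\kappa}\big)^2.$$
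Thus $\mathbb E[\mathbf 1_{A_{n+1}}/D_{n+1}]\le e^{-p}\,\mathbb E[\mathbf 1_{A_n}/D_n]$. Iterating, and using $D_N\le e^{2\gamma_{NT}}$, we obtain
$$\Pr(\mathcal E\cap\{n^\star\ge N\})\le\Pr(A_N)\le e^{2\gamma_{NT}}\,\mathbb E[\mathbf 1_{A_N}/D_N]\le e^{2\gamma_{NT}-pN}.$$

**The constant.** Since $\beta_N^2\ge2\gamma_{NT}+\log(1/\delta)$, the last bound is at most $\delta$ whenever $N\ge C_0\beta_N^6/\varepsilon^2$. Since $\gamma_{NT}\ge\gamma_1$,
$$\beta_N^2\le b\,\gamma_{NT},\qquad b=4+\frac{2B^2+4+4\log(d_x/\delta)}{\gamma_1}.\tag{7}$$
Take $C=C_0b^3$ and $N=\bar n$, which is finite by Assumption 5. ∎

## E Proof of Optimality

Suppose that $\mathcal E$ holds and that the algorithm stops at $n=n^\star$. Let $U(\pi)=J_{s_n}(\pi,\mu_n)$. The stopping rule says that
$$U(\pi)<d_\sigma^n\qquad\text{for all }\pi\in\Pi^n_{\rm safe}.\tag{8}$$
By (4) and the choice of $d_\sigma^n$,
$$U(\pi)\le d_\sigma^n\ \Longrightarrow\ |J_g(\pi,f)-J_g(\pi,\mu_n)|\le\varepsilon/2\quad\text{for }g\in\{r,c\},\ f\in\mathcal F_n.\tag{9}$$
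The band $\mathcal F_n$ contains $f^\star$ and every $f_n^m$. Hence, for $\pi\in\Pi^\star_\xi$,
$$U(\pi)\le d_\sigma^n\ \Longrightarrow\ \max_mJ_c(\pi,f_n^m)\le d-\xi+\varepsilon\ \Longrightarrow\ \pi\in\Pi^n_{\rm safe}\ \Longrightarrow\ U(\pi)<d_\sigma^n.\tag{10}$$
So $U$ never takes the value $d_\sigma^n$ on $\Pi_\xi^\star$.

The formulas for $\mu_n$ and $s_n$ show that they are continuous, so $U$ is continuous by Lemma 3(b). Let $\pi\in\Pi_\xi^{\star,c}$, and join it to $\Pi_{\rm prior}$ by a path in $\Pi^\star_\xi$. At the endpoint in $\Pi_{\rm prior}$ we have $U<d_\sigma^n$, by (5) and (8). The intermediate value theorem gives $U(\pi)<d_\sigma^n$, and then (10) gives $\pi\in\Pi^n_{\rm safe}$.

By (8), the bound (9) applies to both $\pi$ and $\hat\pi$. Since $\hat\pi$ maximizes $J_r(\cdot,\mu_n)$ over $\Pi^n_{\rm safe}$,
$$J_r(\pi,f^\star)\le J_r(\pi,\mu_n)+\tfrac\varepsilon2\le J_r(\hat\pi,\mu_n)+\tfrac\varepsilon2\le J_r(\hat\pi,f^\star)+\varepsilon.$$
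This completes the proof of Theorem 2. ∎

## F Proof of the Sharper Rate

Appendix D loses a factor $\beta_N$ when it passes from the mean dynamics to the true ones. To avoid this, we run the same contraction under another law and change measure once at the end.

**The predictive law.** Let $\mathbb Q$ be the law of the run when each next state is drawn from the GP predictive distribution given all earlier transitions, including those of the current episode. The samples and initial states keep their laws. On the first $N$ episodes, $d\mathbb Q/d\Pr$ is the product over coordinates of the ratios $L_{NT}$ from Lemma 1. Since (3) is nonnegative,
$$\frac{d\Pr}{d\mathbb Q}\le\big(e^{B^2}D_N\big)^{d_x/2}\le e^{d_x(B^2/2+2\gamma_{NT})}\,D_N^{-d_x/2}.\tag{11}$$
The first inequality is the log-loss bound of Kakade et al. (2005).

**Contraction under $\mathbb Q$.** Condition on a history after which the algorithm plays episode $n<N$. Let $\Sigma_t$ be the leading $t\times t$ block of the matrix $\Sigma$ from Appendix D, and let $R_t=\det(I+\Sigma_t)^{-d_x/2}$. Then
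$$1=R_0\ge R_1\ge\dots\ge R_T=(D_n/D_{n+1})^{d_x/2},$$
and $R_{t+1}$ is a function of $x_0,\dots,x_t$.

By the chain rule for Gaussian densities, the $\mathbb Q$-density of $(x_1,\dots,x_t)$ given $x_0$ is
$$(2\pi)^{-td_x/2}R_t\exp\Big(-\tfrac12\sum_ju_j^\top(I+\Sigma_t)^{-1}u_j\Big),\qquad u_j=\big(x_{i+1,j}-\mu_{n,j}(z_i)\big)_{i<t}.$$
Since $(I+\Sigma_t)^{-1}\preceq I$, this is at least $R_t$ times the density of a rollout of $\pi_n$ under $\mu_n$. Applying this to each nonnegative increment $R_t-R_{t+1}$ gives
$$\mathbb E_{\mathbb Q}[1-R_T]\ge\sum_{t<T}\mathbb E_{\mu_n}[R_t(R_t-R_{t+1})]\ge\tfrac12\sum_{t<T}\mathbb E_{\mu_n}[R_t^2-R_{t+1}^2]=\tfrac12\mathbb E_{\mu_n}[1-R_T^2].$$
The inequality (6) holds for every trajectory, so $1-R_T^2\ge Y_n^2/\Lambda$. The exploration constraint gives $\mathbb E_{\mu_n}Y_n\ge d_\sigma^N$. Therefore $\mathbb E_{\mathbb Q}R_T\le e^{-p'}$, where $p'=(d_\sigma^N)^2/(2\Lambda)$.

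**Change of measure.** Iterating as in Appendix D gives $\mathbb E_{\mathbb Q}[\mathbf 1\{n^\star\ge N\}D_N^{-d_x/2}]\le e^{-p'N}$. By (11),
$$\Pr(n^\star\ge N)\le\exp\big(d_x(B^2/2+2\gamma_{NT})-p'N\big).$$
This is at most $\delta$ once $p'N\ge d_x\beta_N^2$. By (7), it suffices that $N\ge C\gamma_{NT}^2/\varepsilon^2$ with $C=8d_xG_{\max}^2T^2\Lambda b^2$. Such an $N$ exists when $\gamma_N^2=o(N)$. Lemma 1 and Appendix E apply unchanged, which proves Theorem 3. ∎
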